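# Periodic Block-Iterative Methods That Track Their Simultaneous Versions: Consistent Linear Systems and the EMML Algorithm Near a Positive Solution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Block-iterative methods are used in the belief that a step on one block of the data does the work of a whole simultaneous iteration. For the cyclic order this is false in general. We prove that it is true for a periodic order with a logarithmically longer period. Consider a consistent linear system with $J$ unknowns, split into $N$ blocks of norm at most one. Draw $L$ blocks independently and uniformly, once, and repeat this list. Suppose $L$ exceeds $N$ times a fixed power of $\log(JN)$. Then, with high probability and for every $k$, the operator for $k$ passes through the list agrees with that for $kL$ averaged simultaneous iterations. The relative error is $\sqrt{N/L}$, up to logarithmic factors. Neither the period nor the error depends on the condition number or the block sizes. Such lists also attain the simultaneous convergence rate per step, up to a constant factor, and for this conclusion a logarithm of the dimension is necessary, however the list is chosen.**

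**For the rescaled block-iterative EMML and SMART algorithms, with consistent data and near a positive solution, we obtain the acceleration that rescaling predicts. With blocks drawn in proportion to their scale factors $m_n$, one EMML iteration is reproduced by $\sum_n m_n$ block steps.**

***Index Terms*—Block-iterative methods, EM algorithm, Kaczmarz method, ordered subsets, products of random matrices.**

## I. Introduction and Background

In [1], Byrne asks why some sequential and block-iterative methods outrun simultaneous ones. He observes that each block of equations can be rescaled by its own factor, and that rescaling multiplies the guaranteed improvement per step. This leads to the rescaled block-iterative versions, RBI-EMML and RBI-SMART, of the expectation maximization maximum likelihood method (EMML) and the simultaneous multiplicative algebraic reconstruction technique (SMART). His analysis accords with the experience of Hudson and Larkin [2], who found that ordered subsets accelerate EMML roughly in proportion to the number of subsets. It also accords with that of Herman and Meyer [3] for the algebraic reconstruction technique (ART).

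The argument in [1] is not a comparison theorem. It measures the residual of each block at the moment that block is used, and these residuals can all be small while the full residual is large. Sun and Ye [4] gave a system of $N$ equations for which ART, in every cyclic order, is slower than randomized ART by a factor of order $N^2$.

Oswald and Zhou [5] showed that a good permutation removes a logarithm from the classical cyclic bound, but a factor depending on the largest eigenvalue remains. Let $\lambda$ be the spectral gap of one averaged simultaneous iteration. For $N$ orthogonal projections, Gaitonde and Mossel [6] proved that a sweep, or a typical random list that uses every projection, contracts by $1-c\lambda/N$. This is sharp for sweeps. The rule that a block step is worth a simultaneous iteration would give a contraction of about $1-N\lambda$.

With fresh random choices at every step, the mean square error does decrease by the factor $1-\lambda$ per step [7], [8]. A comparable bound has recently been proved for coordinate descent with a fresh permutation in every sweep [9]. These results concern a starting vector that is independent of the choices, and they do not apply when one list is reused. Bounds for products of random contractions [10] control the operator norm once the length of the list exceeds about $\lambda^{-1}\log J$. For ill-conditioned problems that is longer than the entire computation.

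Two questions remain. 1) Is there a fixed order of the blocks, with period independent of the conditioning, in which a block step is worth a simultaneous iteration? 2) Does the block method then follow the simultaneous iterates, or does it only share their rate?

We show that almost every list of length $N$ times a power of $\log(JN)$ provides such an order, and that the block method follows the simultaneous iterates for all time. We consider only consistent systems. Our results for the multiplicative algorithms are local or asymptotic.

We begin with an overview of the algorithms and results. We then study a single list, repeat it, and apply the outcome to EMML and SMART. Two of the proofs are in the Appendix.

## II. Overview: The Algorithms and Results

Throughout, $C$ denotes an absolute constant that may change from line to line. Matrix norms are operator norms, and $I$ is the identity. Inequalities between symmetric matrices are in the positive semidefinite order. We write $X[e]=e^TXe$.

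### A. Block-Iterative and Simultaneous Linear Methods

Let $A_nx=b_n$, $n=1,\dots,N$, be a consistent system in $J$ unknowns, scaled so that $\|A_n\|\le1$. The step for block $n$ is

$$z'=z+A_n^T(b_n-A_nz). \tag{1}$$

This includes ART, block ART, their underrelaxed forms, and block Landweber methods. Given probabilities $p_n>0$, the simultaneous (Cimmino) step is

$$z^*=z+\sum_np_nA_n^T(b_n-A_nz). \tag{2}$$

Put

$$T_n=A_n^TA_n,\qquad H=\sum_np_nT_n,\qquad M=I-H.$$

Step (1) multiplies the error by $I-T_n$, and step (2) multiplies it by $M$. Neither changes its component in the null space of $H$. We therefore work on the range of $H$, where $H$ has least eigenvalue $\lambda>0$. Let $\nu\ge1$ satisfy

$$T_n\le\nu H\qquad\text{for all }n. \tag{3}$$

We can always take $\nu=1/\min_np_n$, which is $N$ for equal probabilities.

### B. Periodic Orders

For a list $n_1,\dots,n_L$ of blocks, let

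$$Q_t=(I-T_{n_t})\cdots(I-T_{n_1}),\qquad Q_0=I,\qquad Q=Q_L.$$

Running through the list $k$ times multiplies the error by $Q^k$. A *random list* has independent entries with distribution $(p_n)$. For $0<\eta\le1/2$ we put $\Lambda=\log(JL/\eta)$.

*Theorem 1:* If $L\ge C\nu\Lambda^4$, then with probability at least $1-\eta$ a random list satisfies

$$Q=M^L+(I-M^L)^{1/2}\,Z\,(I-M^L)^{1/2}, \tag{4}$$

where

$$\|Z\|\le C\min\left\{\left(\frac{\nu\Lambda^4}{L}\right)^{1/6},\ \left(\frac{\nu\Lambda^{10}}{L}\right)^{1/2}\right\}. \tag{5}$$

The factors $(I-M^L)^{1/2}$ are the essential point. A slow component of the error may change by only $L\lambda$ in one period. Equation (4) says that this small change is reproduced with small *relative* error. This notion of approximation, and the fact that it survives taking powers, come from work on random walks in directed graphs [11].

The order $\sqrt{\nu/L}$ in (5) is best possible for random lists. Take $J=N\ge2$ and $p_n=1/N$, and let $T_n$ be $c$ times the $n$th coordinate projection. As $c\to0$, $Z$ tends to the diagonal matrix with entries $1-(N/L)\,\#\{t:n_t=n\}$. These entries are typically of order $\sqrt{N/L}$.

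*Corollary 1:* If (4) holds with $\|Z\|\le\varepsilon<1$, then for every $k\ge1$

$$\left\|(I-M^{kL})^{-1/2}(Q^k-M^{kL})(I-M^{kL})^{-1/2}\right\|\le\frac{\varepsilon}{1-\varepsilon}. \tag{6}$$

In particular, $\|Q^k-M^{kL}\|\le\varepsilon/(1-\varepsilon)$. Moreover,

$$1-\|Q\|\ge(1-\varepsilon)(1-\|M^L\|). \tag{7}$$

Thus one list serves for all consistent data, all starting vectors and all stopping times that are multiples of $L$. When $L\lambda$ is small, (7) gives the simultaneous rate with the full constant. The next result covers every $\lambda$.

*Corollary 2:* If $L\ge C\nu\Lambda^5$, then with probability at least $1-\eta$ a random list satisfies $\|Q\|\le e^{-L\lambda/4}$.

### C. The RBI-EMML and RBI-SMART Algorithms

Let $P\ge0$ have column sums one, let $y>0$, and partition the equations $y=Px$ into subsets $S_1,\dots,S_N$. Put

$$m_n=\max_j\sum_{i\in S_n}P_{ij},\qquad \mu=\sum_nm_n.$$

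Then $m_n\le1\le\mu$. The RBI-EMML and RBI-SMART steps [1] are, respectively,

$$x_j'=x_j\Big[1+m_n^{-1}\sum_{i\in S_n}P_{ij}\Big(\frac{y_i}{(Px)_i}-1\Big)\Big], \tag{8}$$

$$x_j'=x_j\exp\Big[m_n^{-1}\sum_{i\in S_n}P_{ij}\log\frac{y_i}{(Px)_i}\Big]. \tag{9}$$

With a single subset they are EMML and SMART.

Fix a solution $\hat x>0$. Let $X$ and $Y$ be the diagonal matrices formed from $\hat x$ and $y$, and put $\|v\|_X=\|X^{-1/2}v\|$. Let $\lambda_E$ be the least positive eigenvalue of

$$H_E=X^{1/2}P^TY^{-1}PX^{1/2}.$$

Then $1-\lambda_E$ is the local convergence factor of EMML and of SMART.

Take $p_n=m_n/\mu$ and $\nu=\mu/\min_nm_n$. Let $x^k$ be the iterates of (8) or (9) under a periodically repeated random list. Let $z^k$ be the iterates of EMML or SMART, with $z^0=x^0$.

*Theorem 2:* Let $0<\varepsilon\le1/2$, let $\kappa$ be a positive integer, and suppose $L=\lceil\mu\kappa\rceil\ge C\nu\varepsilon^{-6}\Lambda^4$. With probability at least $1-\eta$, the following hold.

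1) For every $x^0$ in a neighborhood of $\hat x$, which depends on the problem and the list,

$$\sup_{k\ge0}\|x^{kL}-z^{k\kappa}\|_X\le\varepsilon\|x^0-\hat x\|_X.$$

2) Whenever $x^k\to\hat x$,

$$\limsup_k\|x^{kL}-\hat x\|_X^{1/k}\le1-(1-\varepsilon)\big(1-(1-\lambda_E)^\kappa\big).$$

3) If $P$ has full column rank, then $x^k\to\hat x$ for every $x^0>0$.

For any $L\ge C\nu\Lambda^5$, statements 2) and 3) hold with probability at least $1-\eta$, with the bound in 2) replaced by $\exp(-L\lambda_E/(4\mu))$.

So $\mu$ block steps do the work of one EMML iteration. For subsets of equal cost, the acceleration is $N/\mu$, the reciprocal of the mean scale factor. For balanced subsets, (8) is the ordered subset algorithm of [2], $\mu=1$, and the acceleration is $N$.

### D. Shorter Periods

The cyclic order does not have this property. The following is an adaptation of the example in [4].

*Proposition 1:* For each $N\ge2$ there are $N$ by $N$ problems with $P>0$, one equation per subset, and $\mu$ arbitrarily close to one, with the following property. In every cyclic order, the Jacobian at $\hat x$ of a full sweep of (8) or (9) has spectral radius at least $1-20\lambda_E/N$.

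Rescaling predicts an $N$-fold gain in this example, and the outcome is a loss of order $N$.

Nor can a carefully chosen list remove the logarithm from Corollary 2. We write $\rho$ for the spectral radius.

*Theorem 3:* For each $R\ge1$ there is $c>0$ with the following property. For $N\ge1/c$ and $J\ge N/c$ there is a system (1), with $p_n=1/N$ and $H$ positive definite, for which every list of length $L\le cN\log(J/N)$ has $\rho(Q)\ge e^{-L\lambda/R}$.

## III. Improvement Along a List

For $s>0$ let $B_s=\min(I,sH)$, defined through the eigenvalues of $H$. For integers $s\ge1$,

$$(1-e^{-1})B_s\le I-M^s\le B_s. \tag{10}$$

Split a vector as $e=e'+e''$, where $e'$ lies in the eigenspaces on which $sH\le1$ and $e''$ lies in the others. Since $W[e]\le2W[e']+2W[e'']$ for $W\ge0$, we have, for $c\ge1$,

$$0\le W\le I\ \text{ and }\ W\le csH\quad\Longrightarrow\quad W\le2cB_s. \tag{11}$$

### A. A Deterministic Bound

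For a list of length $\ell$ put

$$F=\sum_{t=1}^\ell T_{n_t},\qquad W=\sum_{t=1}^\ell Q_{t-1}^TT_{n_t}Q_{t-1}.$$

The quantity $W[e]$ is the sum of the squared block residuals met along the way, as in [1].

*Lemma 1:* For every list, $W\le I$ and $W\le4F$. If $\ell\le s$ and $F\le3sH$, then

$$W\le24B_s,\qquad\|B_s^{-1/2}(Q_\ell-M^\ell)B_s^{-1/2}\|\le20.$$

*Proof:* Let $e_t=Q_te$. Since $2T_n-T_n^2\ge T_n$, we have $W[e]\le\|e\|^2-\|e_\ell\|^2$, and so $W\le I$. By the Cauchy inequality,

$$|x^T(I-Q_\ell)e|=\Big|\sum_tx^TT_{n_t}e_{t-1}\Big|\le F[x]^{1/2}W[e]^{1/2}. \tag{12}$$

Taking $x=e$ gives

$$W[e]\le\|e\|^2-\|e_\ell\|^2\le2e^T(e-e_\ell)\le2F[e]^{1/2}W[e]^{1/2}.$$

Hence $W\le4F$. Under the additional hypotheses, (11) gives $W\le24B_s$.

Now split $x$ and $e$ as above, and put $b=B_s[x]^{1/2}B_s[e]^{1/2}$. By (12),

$$|x'^T(I-Q_\ell)e|\le\sqrt{72}\,b.$$

The reversed list has product $Q_\ell^T$ and the same $F$, so also $|x''^T(I-Q_\ell)e'|\le\sqrt{72}\,b$. Finally, $|x''^T(I-Q_\ell)e''|\le2b$ and $|x^T(I-M^\ell)e|\le b$. These four bounds add up to less than $20b$. ∎

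### B. Mean and Variance

*Lemma 2:* For a random list of length $s$,

$$0.3B_s\le\mathbb EW\le8B_s.$$

The matrix $\Xi=B_s^{-1/2}(Q_s-M^s)B_s^{-1/2}$ has mean zero, and

$$\mathbb E\,\Xi^T\Xi\le\frac{16\nu}{s}I,\qquad\mathbb E\,\Xi\,\Xi^T\le\frac{16\nu}{s}I.$$

The proof is in the Appendix. Lemma 2 says that the deviation is small in mean square in each fixed direction. A periodic method needs it to be small in all directions at once, since the error after one period depends on the list.

### C. Matrix Tail Bounds

We use the following known inequalities [12], [13]. Let $X_k$ be a finite adapted sequence of symmetric matrices of order at most $J$, with $0\le X_k\le RI$. Let $\bar X_k$ be the conditional mean of $X_k$ given the past. For $u>0$, each of

$$\sum_kX_k\le2\sum_k\bar X_k+RuI, \tag{13}$$

$$\sum_k\bar X_k\le2\sum_kX_k+2RuI \tag{14}$$

fails with probability at most $Je^{-u}$. Indeed, by Lieb's concavity theorem,

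$$\operatorname{tr}\exp\Big(R^{-1}\sum_k\big(\theta X_k-(e^\theta-1)\bar X_k\big)\Big)$$

is a supermartingale, and we take $\theta=\pm1$.

We also use the matrix Azuma inequality [13]. If $X_k$ are square martingale differences of order at most $J$, with $\|X_k\|\le c_k$, then

$$\Big\|\sum_kX_k\Big\|\le\Big(8u\sum_kc_k^2\Big)^{1/2} \tag{15}$$

except with probability $2Je^{-u}$.

## IV. The Random List Compared to the Simultaneous Method

We prove the first bound in (5). The second is deduced from it in the Appendix. By (10), it suffices to bound

$$\Xi=B_L^{-1/2}(Q-M^L)B_L^{-1/2}.$$

We treat the small eigenvalues of $H$ first. That estimate shows that an error in the fast eigenspaces cannot escape into the slow ones, and must therefore decay.

### A. Segments

Let $\tau\le L$ be a positive integer. Cut the list into $K=\lfloor L/\tau\rfloor$ segments of lengths $s_k\in[\tau,2\tau)$, and let $t_k=s_1+\dots+s_k$. Denote by $Q^{(k)}$, $F^{(k)}$ and $W^{(k)}$ the matrices of the $k$th segment taken alone. Put $B=B_\tau$ and

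$$Z_k=B^{-1/2}(Q^{(k)}-M^{s_k})B^{-1/2},$$

$$U_{jk}=B_L^{-1/2}M^{t_j-t_k}B^{1/2},\qquad V_k=B^{1/2}Q_{t_k}B_L^{-1/2}.$$

Telescoping gives, for $j\le K$,

$$B_L^{-1/2}(Q_{t_j}-M^{t_j})B_L^{-1/2}=\sum_{k=1}^jU_{jk}Z_kV_{k-1}. \tag{16}$$

The $Z_k$ are independent. Since $B\le B_{s_k}\le2B$, Lemma 2 gives

$$\mathbb EZ_kZ_k^T\le(64\nu/\tau)I. \tag{17}$$

In this section we choose

$$u=2\Lambda,\qquad\zeta=(\nu u^4/L)^{1/3},\qquad\tau=\lceil\nu u/\zeta\rceil,\qquad\sigma=\zeta L/u.$$

The hypothesis on $L$ gives $\zeta\le1/2$ and $u\ge1$. It follows that

$$\nu u\le\tau\le\sigma\le L,\qquad \frac{u\nu}{\tau}\le\zeta,\qquad\frac{u^2\tau}{\sigma}\le2\zeta. \tag{18}$$

Each use of (13) or (14) below fails with probability at most $\eta/L^2$.

Let $\mathcal G_k$ be the event $F^{(k)}\le3s_kH$. Apply (13) to the matrices $H^{-1/2}T_{n_t}H^{-1/2}$ of the $k$th segment, with $R=\nu$. Since $s_k\ge\nu u$, the event $\mathcal G_k$ fails with probability at most $\eta/L^2$. On $\mathcal G_k$, Lemma 1 gives $\|Z_k\|\le40$.

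### B. The Sum of the Full Residuals

By Lemma 1, (3) and (11), we always have $W^{(k)}\le16\nu B$. Lemma 2 therefore gives

$$\mathbb E\big[1_{\mathcal G_k}W^{(k)}\big]\ge(0.3-16\nu\eta/L^2)B\ge B/4. \tag{19}$$

Define

$$X_k=1_{\mathcal G_1\cap\dots\cap\mathcal G_k}\,B_L^{-1/2}Q_{t_{k-1}}^TW^{(k)}Q_{t_{k-1}}B_L^{-1/2}.$$

The sum of the $X_k$ is $B_L^{-1/2}WB_L^{-1/2}$, where $W$ belongs to the part of the list that precedes the first bad segment. For that part $F\le3LH$, so Lemma 1 gives $\sum_kX_k\le24I$. In particular, each $X_k\le24I$.

By (19), $\bar X_k\ge V_{k-1}^TV_{k-1}/4$ on $\mathcal G_1\cap\dots\cap\mathcal G_{k-1}$. Thus, when all the $\mathcal G_k$ and (14) hold,

$$\sum_{k=1}^KV_{k-1}^TV_{k-1}\le CuI. \tag{20}$$

### C. The Slow Components

Let $\Pi$ be the orthogonal projection onto the eigenspaces of $H$ with eigenvalue $h\le1/\sigma$. It commutes with the symmetric matrices $U_{jk}$. For such $h$, the eigenvalue of $BB_L^{-1}$ is $\max(\tau h,\tau/L)\le\tau/\sigma$. Also,

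$$\sum_{k\le j}(1-h)^{2(t_j-t_k)}\le\sum_{i=0}^{K-1}(1-h)^{i\tau}\le\min\Big(K,\frac2{\tau h}\Big).$$

Consequently,

$$\|\Pi U_{jk}\|^2\le\tau/\sigma,\qquad\sum_{k\le j}(\Pi U_{jk})^2\le2I.$$

For each $j$, apply (13) to the independent matrices $1_{\mathcal G_k}\Pi U_{jk}Z_kZ_k^TU_{jk}\Pi$, $k\le j$, and use (17). When all the $\mathcal G_k$ hold, we obtain

$$\Big\|\sum_{k\le j}\Pi U_{jk}Z_kZ_k^TU_{jk}\Pi\Big\|\le\frac{256\nu}{\tau}+\frac{1600u\tau}{\sigma}. \tag{21}$$

Now apply the Cauchy inequality to (16), using (20), (21) and (18). For every $j\le K$,

$$\|\Pi B_L^{-1/2}(Q_{t_j}-M^{t_j})B_L^{-1/2}\|^2\le C\zeta. \tag{22}$$

In particular, $\|\Pi\Xi\|^2\le C\zeta$. The reversed list has the same distribution and has product $Q^T$. The same argument applied to it gives $\|\Xi\Pi\|^2\le C\zeta$.

We have used $2(2K+1)\le L^2$ events, so all these estimates hold together with probability at least $1-\eta$.

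### D. The Fast Components

Let $\Pi'=I-\Pi$. On its range, $B_L=I$ and $B\ge\tau/\sigma$. Take a unit vector $e$ in this range, and put $e_t=Q_te$.

Since $\Pi M^te=0$ and $B_L\le I$, (22) gives $\|\Pi e_{t_j}\|^2\le C\zeta$ for every $j$. By (20), there is some $j<K$ for which

$$\|\Pi'e_{t_j}\|^2\le\frac{Cu\sigma}{\tau K}\le\frac{Cu\sigma}{L}=C\zeta.$$

No step increases the norm of the error, so $\|Qe\|^2\le\|e_{t_j}\|^2\le C\zeta$. Also $\|M^Le\|\le e^{-L/\sigma}\le\zeta$. Hence $\|\Pi'\Xi\Pi'\|^2\le C\zeta$.

Since $\Xi=\Pi\Xi+\Pi'\Xi\Pi+\Pi'\Xi\Pi'$, we conclude that $\|\Xi\|\le C\zeta^{1/2}$. This is the first bound in (5). ∎

## V. Repeating the List

Corollary 1 is the case $G=M^L$ of the following lemma; compare [11].

*Lemma 3:* Let $G\ge0$ and $D=I-G$ be symmetric, with $D$ positive definite. Suppose $Q=G+D^{1/2}ZD^{1/2}$ and $\|Z\|\le\varepsilon<1$. Put $D_k=I-G^k$. Then

$$\|D_k^{-1/2}(Q^k-G^k)D_k^{-1/2}\|\le\frac{\varepsilon}{1-\varepsilon},\qquad\|Q\|\le1-(1-\varepsilon)(1-\|G\|).$$

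*Proof:* Let $f_i=D^{1/2}Q^{i-1}e$ for $1\le i\le k$, and let $\|f\|^2=\sum_i\|f_i\|^2$. We have

$$Q^ie=G^ie+\sum_{j\le i}G^{i-j}D^{1/2}Zf_j. \tag{23}$$

Therefore

$$f_i=D^{1/2}G^{i-1}e+\sum_{j<i}DG^{i-1-j}Zf_j.$$

In an eigenspace of $G$ with eigenvalue $g$, convolution with the sequence $(1-g)g^i$ has norm at most one on $\ell^2$. Also $\sum_{i=0}^{k-1}DG^{2i}\le D_k$. It follows that

$$\|f\|\le D_k[e]^{1/2}+\varepsilon\|f\|.$$

By (23) and the Cauchy inequality,

$$|x^T(Q^k-G^k)e|\le\varepsilon D_k[x]^{1/2}\|f\|,$$

which proves the first claim. For the second, we have

$$|x^TQe|\le G[x]^{1/2}G[e]^{1/2}+\varepsilon D[x]^{1/2}D[e]^{1/2}\le\|G+\varepsilon D\|\,\|x\|\,\|e\|,$$

and $\|G+\varepsilon D\|=1-(1-\varepsilon)(1-\|G\|)$. ∎

*Proof of Corollary 2:* Suppose first that $L\lambda\ge2\Lambda$. Since $\mathbb E(I-T_{n_t})^2\le M$, we have $\mathbb E\operatorname{tr}Q^TQ\le Je^{-L\lambda}$. By Markov's inequality, with probability at least $1-\eta$,

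$$\|Q\|^2\le(J/\eta)e^{-L\lambda}\le e^{-L\lambda/2}.$$

If $L\lambda<2\Lambda$, cut the list into $r=\lceil2\Lambda\rceil$ parts whose lengths differ by at most one. Each length $s$ satisfies $s\lambda\le2$ and $s\ge L/(6\Lambda)$. Apply Theorem 1 to each part, with failure probability $\eta/r$. If the constant in the hypothesis is large, (7) holds for each part with $\varepsilon=1/4$. Each part then has norm at most

$$1-\tfrac34(1-e^{-s\lambda})\le e^{-s\lambda/4}.$$

Multiplying these bounds completes the proof. ∎

The same result applies to Gibbs sampling on $N$ sites, each with at most $q\ge2$ values. Take $I-T_n$ to be the conditional expectation that resamples site $n$. Then $J\le q^N$, and $\lambda$ is the spectral gap of the random scan. Corollary 2 gives a deterministic periodic scan, of period $O(N^6\log^5q)$, whose $L^2$ convergence rate per update is at least $\lambda/4$. For scans that visit each site once, the loss of order $N^2$ per update in [6] cannot in general be avoided.

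## VI. Block-Iterative EMML and SMART

### A. Linearization

Put $e=X^{-1/2}(x-\hat x)$. Both (8) and (9) take the form $e'=(I-T_n)e+O(\|e\|^2)$, where

$$T_n[e]=m_n^{-1}\sum_{i\in S_n}y_i^{-1}\Big(\sum_jP_{ij}\hat x_j^{1/2}e_j\Big)^2.$$

By the Cauchy inequality, the square is at most $y_i\sum_jP_{ij}e_j^2$. The definition of $m_n$ therefore gives $0\le T_n\le I$. This is where rescaling enters.

With $p_n=m_n/\mu$ we have $H=H_E/\mu$. The Jacobian of EMML and of SMART is $I-H_E$, and $0\le H_E\le I$.

### B. Proof of Theorem 2

Let $G=(I-H_E)^\kappa$. For $0\le a\le1$ and integers $n\ge1$,

$$0\le e^{-na}-(1-a)^n\le\tfrac12na^2e^{-(n-1)a}\le\frac2n\min(1,na).$$

Since $\kappa\le L/\mu\le\kappa+1$ and $\mu\ge1$, it follows that, for $0\le h\le1$,

$$|(1-h/\mu)^L-(1-h)^\kappa|\le\frac7\kappa\min(1,\kappa h). \tag{24}$$

Because $\nu\ge\mu$, the hypothesis makes $\kappa$ at least a large multiple of $\varepsilon^{-6}$. Combine Theorem 1 with (10) and (24). With probability at least $1-\eta$, the hypothesis of Lemma 3 holds on the range of $H$, for this $G$, with $\|Z\|\le\varepsilon/4$. Thus

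$$\|Q^k-G^k\|\le\varepsilon/2\quad\text{for all }k,\qquad q:=\|Q\|\le1-(1-\varepsilon)(1-\|G\|)<1. \tag{25}$$

On the null space of $H$, both $Q$ and $G$ are the identity.

One period of the nonlinear algorithm is a smooth map $e\mapsto Qe+r(e)$ near zero. It fixes every solution, so $r$ vanishes on the null space of $H$ near zero. Its derivative at zero also vanishes. Hence

$$\|r(e)\|\le c_0\|e\|\,\|e_\perp\|,$$

where $e_\perp$ is the component in the range of $H$ and $c_0$ depends on the problem and the list.

Let $e^k$ be the error after $k$ periods, and fix $q'\in(q,1)$. For small $e^0$, induction gives $\|e^k\|\le2\|e^0\|$ and $\|e^k_\perp\|\le q'^k\|e^0\|$. Summing the remainders gives

$$\sup_k\|e^k-Q^ke^0\|=O(\|e^0\|^2).$$

The same argument applies to $\kappa$ simultaneous iterations, with $G$ in place of $Q$. Statement 1) now follows from (25).

If $e^k\to0$, then $\|e_\perp^{k+1}\|\le(q+o(1))\|e_\perp^k\|$. The other component of $e^k$ is bounded by $\sum_{i\ge k}\|r(e^i)\|$. This proves 2).

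For 3), regard the $L$ listed blocks, with repetitions, as the subsets of a new consistent system. By [1, Sec. VII and Appendix], the cyclic iteration for that system converges to a nonnegative solution of it. If $P$ has full column rank, $q<1$ forces the listed blocks to have full column rank together. That solution is therefore $\hat x$.

The final assertion follows in the same way from Corollary 2, since $\lambda=\lambda_E/\mu$. ∎

### C. Proof of Proposition 1

Let $\mathbf 1$ be the vector of ones, and take

$$P=\frac{\mathbf 1\mathbf 1^T+\beta I}{N+\beta},\qquad\hat x=y=\mathbf 1,$$

with $\beta\to0^+$. Every $m_n$ equals $m=(1+\beta)/(N+\beta)$, so $\mu\to1$.

Here $T_n=v_nv_n^T$, where $v_n$ is the $n$th row of $P$ divided by $\sqrt m$. The Gram matrix of the $v_n$ is $a\mathbf 1\mathbf 1^T+\delta I$, where $a\to1$ and $\delta=\lambda_E/m\to0$.

In any cyclic order, the linearized residuals $r_t=v_{n_t}^Te_{t-1}$ satisfy

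$$r_t=(1-\delta)r_{t-N}-a\sum_{i=1}^Nr_{t-i}.$$

The map $e\mapsto(r_1,\dots,r_N)$ is invertible. So $z^N$ is an eigenvalue of the sweep whenever

$$z^N=1-\delta-a\sum_{i=0}^{N-1}z^i.$$

As $\beta\to0$, one root tends to $\omega=e^{2\pi\sqrt{-1}/N}$. For that root,

$$z^N=1-\delta\,\frac{z-1}{z-1+a}=1-\delta\big(1-\omega^{-1}+o(1)\big).$$

Thus $1-|z^N|\le\delta(2\pi^2/N^2+o(1))$. Since $\delta=(N+o(1))\lambda_E$ and $2\pi^2<20$, the result follows. ∎

## VII. The Logarithm Cannot Be Avoided

We prove Theorem 3. Any symmetric matrices with $0\le T_n\le I$ arise from a system (1), by taking $A_n=T_n^{1/2}$. Let $m=\lceil16R\rceil$. We first defeat one list on a group of $8m$ indices, and then take a direct sum.

### A. One List

Let $v$ be a list of length $\ell\ge1$ with entries in the group. Repeat it $3m$ times, and cut the result into $K=3\ell$ windows of length $m$, numbered cyclically.

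On $\mathbb R^K$, let $\Delta$ be the Laplacian of the cycle with $K$ vertices. For $n$ in the group, let $D_n$ be diagonal. Its $k$th entry is zero if $n$ occurs in window $k-1$ or window $k$, and is one otherwise. Put

$$T_n=\frac{\Delta}{8m}+\frac{D_n}{2}.$$

Then $0\le T_n\le I$, and $I-T_n$ has nonnegative entries. At most $2m$ indices occur in two windows, so $\sum_nT_n\ge3mI$.

For each index $n$ in window $k$, $D_n$ vanishes at both $k$ and $k+1$. Count the paths that move from $k$ to $k+1$ at one of the $m$ steps and otherwise stay put. They show that the product over window $k$ has $(k+1,k)$ entry at least

$$m\cdot\frac1{8m}\Big(1-\frac1{4m}\Big)^{m-1}\ge\frac3{32}>e^{-3}.$$

The product over all windows therefore has a diagonal entry at least $e^{-9\ell}$. The spectral radius of a nonnegative matrix is at least each of its diagonal entries. So the product $Q_v$ for the list $v$ satisfies

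$$\rho(Q_v)\ge e^{-3\ell/m}. \tag{26}$$

### B. All Short Lists

For $N\ge8m$, choose $\lfloor N/(8m)\rfloor\ge N/(16m)$ disjoint groups of $8m$ indices. Put

$$\ell_0=\left\lfloor\frac{\log(J/N)}{\log(48m)}\right\rfloor,$$

which is at least one if $J\ge48mN$.

Form the direct sum of the systems above, over all groups and all lists of length at most $\ell_0$ in each group. On each summand, set $T_n=0$ for $n$ outside its group. The dimension is at most $N(48m)^{\ell_0}\le J$. On any remaining coordinates put $T_n=I$. Then $\lambda\ge3m/N$.

Take any list of length $L\le\ell_0N/(16m)$. Some group contributes $\ell\le16mL/N\le\ell_0$ of its entries. If $\ell=0$, then $\rho(Q)=1$. Otherwise, apply (26) to the summand that belongs to those entries, in their order. This gives

$$\rho(Q)\ge e^{-48L/N}\ge e^{-16L\lambda/m}\ge e^{-L\lambda/R}.$$

Theorem 3 follows, with $c$ depending only on $m$. ∎

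## VIII. Conclusions

For consistent linear systems, a random list of blocks, drawn once and repeated, makes the block-iterative method reproduce the averaged simultaneous method, one step for one iteration. The required period is $N$ times a power of a logarithm, whatever the conditioning. Near a positive solution, the same is true of RBI-EMML and RBI-SMART, with $\sum_nm_n$ steps for one iteration. This establishes the acceleration predicted in [1], for an order that the cyclic one cannot in general replace.

The shortest period that attains the simultaneous rate within a constant factor, for all linear systems of a given size, lies between constant multiples of $N\log(J/N)$ and $N\log^5(JN)$. We have not determined the correct power. The lower bound uses well-conditioned systems and concerns Corollary 2, not Theorem 1. Our constants are not optimized, and the results do not address inconsistent data or the early nonlinear phase of EMML.

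## Appendix

### A. Proof of Lemma 2

By Lemma 1, $\mathbb EW\le I$ and $\mathbb EW\le4sH$. So (11) gives $\mathbb EW\le8B_s$. Since $\mathbb EQ_t=M^t$, Jensen's inequality and (10) give

$$\mathbb EW\ge\sum_{t=0}^{s-1}HM^{2t}=(2I-H)^{-1}(I-M^{2s})\ge0.3B_s.$$

Let $\Delta=Q_s-M^s$, which has mean zero. We have $B_s^{-1}\le I+(sH)^{-1}$, and $\Delta^T$ has the same distribution as $\Delta$. It therefore suffices to prove

$$\mathbb E\|H^{-1/2}\Delta e\|^2\le8\nu B_s[e],\qquad\mathbb E\|\Delta e\|^2\le\frac{8\nu}{s}B_s[e]. \tag{A1}$$

From (3) we have

$$T_nH^{-1}T_n\le\nu T_n. \tag{A2}$$

The terms of

$$\Delta e=-\sum_{t=1}^sM^{s-t}(T_{n_t}-H)Q_{t-1}e$$

are martingale differences, and $M$ is a contraction that commutes with $H$. Hence

$$\mathbb E\|H^{-1/2}\Delta e\|^2\le\sum_t\mathbb E\|H^{-1/2}T_{n_t}Q_{t-1}e\|^2\le\nu\,\mathbb EW[e].$$

This proves the first part of (A1).

For the second part we use a Lyapunov function that contains a negative power of $H$, an idea familiar from noiseless stochastic gradient methods [14]. Let $\Gamma=H^{-1}+\nu I$. By (A2),

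$$\sum_np_n(I-T_n)\Gamma(I-T_n)\le H^{-1}-2I+\nu H+\nu(I-H)=\Gamma-2I.$$

Thus, along an infinite random list, $\sum_{k\ge0}\mathbb E\|Q_kz\|^2\le\Gamma[z]/2$. Define

$$q_k(x)=\sum_np_n\,\mathbb E\|Q_kT_nx\|^2.$$

We have $\Gamma[T_nx]\le2\nu T_n[x]$, and $q_k(x)$ is nonincreasing in $k$. Therefore

$$\sum_{k\ge0}q_k(x)\le\nu H[x],\qquad q_k(x)\le\frac{\nu H[x]}{k+1}. \tag{A3}$$

Now telescope in the other direction:

$$\Delta e=-\sum_{t=1}^s(I-T_{n_s})\cdots(I-T_{n_{t+1}})(T_{n_t}-H)M^{t-1}e.$$

The terms are martingale differences in reversed time. Writing $k=s-1-t$ in the sums below, we get

$$\mathbb E\|\Delta e\|^2\le\sum_{t=0}^{s-1}q_k(M^te)\le2\sum_{t=0}^{s-1}\Big(q_k(M^{s-1}e)+q_k\big(M^t(I-M^k)e\big)\Big).$$

By (A3), this is at most $2\nu\,\varphi(H)[e]$, where, with $g=1-h$,

$$\varphi(h)=hg^{2s-2}+\sum_{t=0}^{s-1}hg^{2t}\frac{(1-g^k)^2}{k+1}.$$

Put $b=\min(1,sh)$. Then $\sum_{t<s}hg^{2t}\le b$, so the first term of $\varphi$ is at most $b/s$. The fraction is at most $\min(h,1/(k+1))$. Hence the terms with $t<s/2$ contribute at most $2b/s$. The remaining terms contribute at most $sh^2e^{-sh}\le b/s$. So $\varphi(h)\le4b/s$, which completes the proof of (A1). ∎

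### B. The Second Bound in Theorem 1

Use the segments of Section IV-A, now with $\tau=\lceil C_1\nu\Lambda^{10}\rceil$, where $C_1$ is a large absolute constant. If $\tau>L$, the second bound follows from the first. So assume $\tau\le L$.

Apply the first bound to each segment, with failure probability $\eta/L^4$. The logarithm that occurs is at most $5\Lambda$. Given a small absolute constant $c>0$, we can choose $C_1$ so that each event

$$\mathcal H_k=\{\|Z_k\|\le c/\Lambda\}$$

fails with probability at most $\eta/L^4$.

For $0\le i\le K-1$ and $t\ge i\tau$ we have

$$\|BM^t\|\le\frac1{i+1},\qquad\|B^{1/2}M^tB_L^{-1/2}\|^2\le\frac1{i+1}. \tag{A4}$$

The first inequality follows from $\min(1,a)e^{-ia}\le1/(i+1)$ for $a\ge0$. On eigenspaces with $Lh\ge1$, the second follows from the first. On the others it follows from $\tau/L\le1/K$.

By telescoping,

$$V_k=B^{1/2}M^{t_k}B_L^{-1/2}+\sum_{i=1}^kBM^{t_k-t_i}Z_iV_{i-1}.$$

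On $\mathcal H_1\cap\dots\cap\mathcal H_k$, for $k<K$, this gives

$$\|V_k\|\le\frac1{\sqrt{k+1}}+\frac c\Lambda\sum_{i=1}^k\frac{\|V_{i-1}\|}{k-i+1}.$$

We have $\sum_{i=1}^ki^{-1/2}(k-i+1)^{-1}\le C\Lambda/\sqrt{k+1}$. So, for $c$ small enough, induction yields $\|V_k\|\le2/\sqrt{k+1}$ on that event.

Put $\tilde Z_k=1_{\mathcal H_k}Z_k$ and $\tilde V_k=1_{\mathcal H_1\cap\dots\cap\mathcal H_k}V_k$. Lemma 1 with $s=2\nu\tau$ shows that always $\|Z_k\|\le40\nu$. Since $\mathbb EZ_k=0$, we obtain

$$\|\mathbb E\tilde Z_k\|\le40\nu\eta/L^4\le L^{-2}.$$

When all the $\mathcal H_k$ hold, (16) reads

$$\Xi=\sum_kU_{Kk}(\tilde Z_k-\mathbb E\tilde Z_k)\tilde V_{k-1}+\sum_kU_{Kk}(\mathbb E\tilde Z_k)\tilde V_{k-1}.$$

The second sum has norm at most $2/L$. The first is a sum of martingale differences. By (A4), their norms are at most

$$c_k=\frac{4c}{\Lambda\sqrt{k(K-k+1)}},\qquad\text{and}\qquad\sum_kc_k^2\le\frac{C}{\Lambda K}.$$

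Apply (15) with $u=2\Lambda$. The total failure probability is at most $K\eta/L^4+2\eta/L^2\le\eta$. Outside that event,

$$\|\Xi\|\le CK^{-1/2}\le C(\nu\Lambda^{10}/L)^{1/2}.\qquad∎$$

## References

[1] C. L. Byrne, "Accelerating the EMML algorithm and related iterative algorithms by rescaled block-iterative methods," *IEEE Trans. Image Processing*, vol. 7, pp. 100–109, 1998.

[2] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Trans. Med. Imag.*, vol. 13, pp. 601–609, 1994.

[3] G. T. Herman and L. B. Meyer, "Algebraic reconstruction techniques can be made computationally efficient," *IEEE Trans. Med. Imag.*, vol. 12, pp. 600–609, 1993.

[4] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Program.*, vol. 185, 2021; arXiv:1604.07130.

[5] P. Oswald and W. Zhou, "Random reordering in SOR-type methods," *Numer. Math.*, vol. 135, 2017; arXiv:1510.04727.

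[6] J. Gaitonde and E. Mossel, "Comparison theorems for the mixing times of systematic and random scan dynamics," arXiv:2410.11136.

[7] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, pp. 262–278, 2009.

[8] D. Needell and J. A. Tropp, "Paved with good intentions: Analysis of a randomized block Kaczmarz method," *Linear Algebra Appl.*, vol. 441, pp. 199–221, 2014.

[9] "Tight complexity of randomly permuted coordinate descent," arXiv:2612.09654, 2026.

[10] D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward, "Matrix concentration for products," *Found. Comput. Math.*, vol. 22, pp. 1767–1799, 2022.

[11] A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, and S. Vadhan, "High-precision estimation of random walks in small space," in *Proc. IEEE Symp. Foundations of Computer Science*, 2020.

[12] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, vol. 16, pp. 262–270, 2011.

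[13] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[14] R. Berthier, F. Bach, and P. Gaillard, "Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.
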